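\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\At}{\tilde A}
\newcommand{\Ah}{\hat A}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Lin}{\mathrm{Lin}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Graph Convolution on Sparse Graphs: Linear Networks of Every Depth Fail Where ReLU Networks Are Optimal}
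\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph convolution amplifies weak node features, and much of the existing theory suggests that the activation function contributes little to this effect. We prove that on sparse graphs it is essential. Consider the two-class contextual stochastic block model whose expected degree is a sufficiently large constant. As the signal in the features and revealed labels tends to zero, the best squared loss of linear graph convolutional networks, over all depths, widths and weights, tends to that of the zero predictor. This holds however far the graph is above the Kesten--Stigum threshold. The same architecture with ReLU activations attains the Bayes loss, which is at most the reciprocal of the Kesten--Stigum ratio. The main step is to show that the spectral measure of the labels is absolutely continuous with respect to the eigenvalue distribution of the convolution. We also prove that no eigenvector of the convolution correlates with the labels, apart from those whose eigenvalue has linear multiplicity.
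\end{abstract}

\section{Introduction}

A graph convolution~\cite{KW17} replaces the features of each node by a weighted average over its neighborhood. Baranwal, Fountoulakis and Jagannath~\cite{BFJ21} quantified the benefit in the contextual stochastic block model (CSBM)~\cite{DSMM18}. When the expected degree $\Delta$ is $\omega(\log^2n)$, one convolution lets a linear classifier work with class means that are closer by a factor of about $\sqrt\Delta$. They left two questions open: what do nonlinear networks with many layers gain, and what happens when $\Delta=O(1)$?

There is a natural guess at the answer. Let $\Gamma$ be the correlation between the labels at the two ends of an edge. A convolution multiplies the signal by about $\Gamma$ and the noise by about $\Delta^{-1/2}$. If $\Delta\Gamma^2$ is large, a deep enough linear filter should therefore extract the labels from arbitrarily weak features. In spectral terms, the labels should be close to an eigenvector with eigenvalue near $\Gamma$, and a polynomial should be able to isolate it.

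We prove that this guess is false. At constant degree that eigenvector does not exist, and depth cannot make up for weak features in a linear network. In a ReLU network it can.

\subsection{Previous work}

Linear networks are competitive in experiments~\cite{SGC19}, and polynomial filters underlie several popular architectures, e.g.~\cite{GPR21}. Repeated convolutions on the CSBM with growing degrees are analyzed in~\cite{BFJ23a,WCWJ23,WBF24}. Wei et al.~\cite{WYJBL22} find that nonlinear propagation gains little over linear propagation when the features are weak. A replica computation of Duranthon and Zdeborov\'a~\cite{DZ25} predicts that deep linear networks can come close to Bayes optimality. For constant degree, a particular nonlinear message-passing rule is studied in~\cite{BFJ23b,B26}, and Yu and Polyanskiy~\cite{YP24} proved that local belief propagation is optimal in the presence of side information. We know of no earlier result that rules out all linear networks above the Kesten--Stigum threshold $\Delta\Gamma^2=1$.

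In community detection, it is well known that the \emph{extreme} eigenvectors of the standard operators localize on sparse graphs~\cite{K+13,KK15}, and that the non-backtracking operator avoids the problem~\cite{BLM15}. This leaves room for an informative eigenvector in the interior of the spectrum, where a deep filter could reach it.

Our proof draws on the theory of random operators on trees. Aizenman and Warzel~\cite{AW13} discovered that resonances can produce absolutely continuous spectrum far into the spectral tails. Their theorem concerns regular trees with a potential that has a density, and holds at almost every energy. Arras and Bordenave~\cite{AB23} proved that the adjacency operator of a Poisson tree of large degree has absolutely continuous spectrum in the bulk, off a dense set of energies. We need estimates at every energy, far outside the bulk, with no randomness other than the graph.

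\subsection{Our contributions}

For every sufficiently large constant degree and every $\Gamma\in(0,1)$, we show the following.
\begin{itemize}
\item The best loss of a linear network is an integral against the spectral measure of the labels. It tends to the trivial value as the signal at each node tends to zero, even if the weights are fitted to all the true labels.
\item The spectral measure of the labels has no part that is singular to the eigenvalue distribution. Moreover, no eigenvector with an eigenvalue of multiplicity $o(n)$ correlates with the labels.
\item ReLU networks with the same convolution attain the Bayes loss. This part is a short consequence of~\cite{YP24} and universal approximation, and it completes the separation.
\end{itemize}
Section~\ref{sec:tree} collects facts about the limiting tree. Section~\ref{sec:deloc} proves a delocalization estimate. Sections~\ref{sec:labels} and~\ref{sec:nets} prove Theorems~\ref{thm:spec} and~\ref{thm:main}, respectively.

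\subsection{The model}

Fix $a>b>0$, and put $\Delta=(a+b)/2$ and $\Gamma=(a-b)/(a+b)$. The labels $y_1,\dots,y_n\in\{\pm1\}$ are independent and uniform. Given the labels, pairs of nodes are joined independently, with probability $a/n$ if their labels agree and $b/n$ otherwise. The feature $X_i\in\R^d$ is drawn independently from $N(\bm\mu,I/d)$ or $N(\bm\nu,I/d)$ according to $y_i$, where $d$ is fixed. Each label is revealed independently with probability $\beta\in[0,1)$. Row $i$ of the input matrix $H^{(0)}$ is $(X_i,\ y_i\one\{y_i\text{ is revealed}\})$. The signal-to-noise ratio at a single node is
\[
s=\frac d4\norm{\bm\mu-\bm\nu}^2+\frac{\beta}{1-\beta}.
\]

Let $A$ be the adjacency matrix, $\At=A+I$, and let $D$ be diagonal with $D_i=1+\deg(i)$. We treat two convolutions $Q$, each with node weights $\omega_i$ for which it is self-adjoint:
\[
Q=\Ah=D^{-1/2}\At D^{-1/2},\quad \omega_i=1;
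\qquad\qquad
Q=P=D^{-1}\At,\quad \omega_i=\frac{D_i}{1+\Delta}.
\]
The first is that of~\cite{KW17} and the second that of~\cite{BFJ21}. The loss of $F\in\R^n$ is
\[
L(F)=\frac1n\sum_i\omega_i(F_i-y_i)^2,
\]
so that $L(0)\to1$. A network of depth $K$, with arbitrary widths and with skip connections, computes
\[
H^{(l+1)}=\varphi\big(QH^{(l)}W_l+H^{(l)}W_l'+\one\mathbf b_l^\top\big),\qquad 0\le l<K,
\]
and outputs an affine function of each row of $H^{(K)}$. If $\varphi$ is the identity, the output lies in the span $\Lin_K$ of the columns of $Q^k[H^{(0)},\one]$ for $0\le k\le K$. This span contains all polynomial filters of degree $K$, applied to the features or to the revealed labels. Define
\[
\OPT_{\rm lin}=\lim_{K\to\infty}\lim_{n\to\infty}\min_{F\in\Lin_K}L(F),
\qquad
\OPT_{\rm ReLU}=\inf_{\text{ReLU networks}}\ \lim_{n\to\infty}\E L(F).
\]
In the first expression the inner limit is in probability, and the weights may depend on all the data and all the labels. In the second, the weights are fixed before the data are drawn. Let $\OPT_{\rm Bayes}$ be the limit of the infimum of $\E L(F)$ over all functions $F$ of $(A,H^{(0)})$.

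\subsection{Results}

\begin{assumption}\label{ass}
We have $\Delta\ge\Delta_0$, where $\Delta_0$ is a sufficiently large absolute constant.
\end{assumption}

Put $\psi_i=\sqrt{\omega_i}\,y_i$, and define two measures on $[-1,1]$ by
\[
\int f\,d\sigma_y^n=\frac1n\inner{\psi,f(\Ah)\psi},\qquad
\int f\,d\sigma_0^n=\frac1n\sum_i\omega_if(\Ah)_{ii}.
\]
They describe how the labels and white noise, respectively, are spread over the spectrum. They converge weakly in probability to probability measures $\sigma_y$ and $\sigma_0$ that depend only on $a$, $b$ and the choice of $Q$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the following hold for both convolutions.
\begin{enumerate}
\item The density $h=d\sigma_y/d\sigma_0$ exists, and
\[
\OPT_{\rm lin}=\int\frac{d\sigma_y}{1+sh}.
\]
In particular, $\OPT_{\rm lin}\to1$ as $s\to0$.
\item For every $s>0$,
\[
\OPT_{\rm ReLU}=\OPT_{\rm Bayes}\le\frac1{\Delta\Gamma^2}.
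\]
\end{enumerate}
\end{theorem}

Thus for every $\eps>0$ there is a CSBM of constant degree on which a ReLU network has loss below $\eps$, while every linear network has loss above $1-\eps$.

Part 1 says that the correlation between the labels and the output of any linear network is at most $\sqrt{1-\OPT_{\rm lin}}+o(1)$. Since $\log(1+e^{-t})\ge\log2-t/2$, logits with root mean square at most $R$ have cross-entropy at least $\log2-\frac R2\sqrt{1-\OPT_{\rm lin}}-o(1)$, where averages are weighted by $\omega$.

The obstruction concerns polynomials in the standard convolution. The sum of the features at distance exactly $r$ is linear in the features and approaches the loss $1/(\Delta\Gamma^2)$ above the threshold. On a regular tree this sum is a polynomial filter, but on a Poisson tree it is not. The theorem gives no rate in $s$, and it does not bound the accuracy of $\operatorname{sign}(F)$ when the norm of $F$ comes from a small fraction of the nodes.

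The substance of part 1 is the following spectral statement.

\begin{theorem}\label{thm:spec}
Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}
\item The measure $\sigma_y$ is absolutely continuous with respect to $\sigma_0$.
\item Let $m_n=o(n)$. The maximum of $\sigma_y^n(\{\lambda\})$, over the eigenvalues $\lambda$ of $\Ah$ with multiplicity at most $m_n$, tends to $0$ in probability.
\end{enumerate}
\end{theorem}

With $\omega_i=1$, part 2 says that every unit eigenvector $v$ for such an eigenvalue has $\inner{v,y}=o(\sqrt n)$.

\subsection{Proof sketch for Theorems \ref{thm:main} and \ref{thm:spec}}

A filter $f$ passes signal power $s\int f^2d\sigma_y$ and noise power $\int f^2d\sigma_0$. So it can succeed as $s\to0$ only if part of $\sigma_y$ is singular to $\sigma_0$.

Most of $\sigma_0$ lies within $O(\Delta^{-1/2})$ of the origin, but rare subgraphs spread a thin tail over all of $[-1/2,1]$. We show that resonances between these subgraphs let waves escape to infinity at every energy in $(-1/2,1)$. The randomness of the labels along the edges scatters the label signal into these waves. If $m$ is the Stieltjes transform of $\sigma_y$, the resulting energy balance is roughly $\im m\ge c|m|^2$, which excludes a singular part. This is the mechanism by which an embedded eigenvalue dissolves in the Friedrichs model~\cite{F48}.

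The main work is the escape to infinity. We adapt the criterion of~\cite{AW13}, and prove it by linearizing the tree recursion in the spirit of~\cite{AAT73}. In place of a density for the potential, we use the Fourier decay of Furstenberg measures~\cite{Li22}. The criterion amounts to $1/|\lambda|>1$ to leading order in $\Delta$. It becomes critical at $\lambda=1$, where we compare with the harmonic flow on the tree~\cite{LPP95}.

\section{The limiting tree}\label{sec:tree}

The CSBM converges locally to a Galton--Watson tree $(T,o)$ with $\mathrm{Poi}(\Delta)$ offspring~\cite{MNS15}. Given $T$, the labels form a Markov chain with $\E[y_uy_v\mid T]=\Gamma^{\mathrm{dist}(u,v)}$. Node averages of local functions of polynomial growth converge in probability to their expectations at the root. We write $\bar v$ for the parent of $v$, $|v|$ for its depth, and $T_v$ for the subtree below it. Unless indicated otherwise, sums over $c$ run over the children of the vertex under discussion.

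The labelled tree is unimodular~\cite{AL07}, which means that the mass transport identity $\E\sum_vF(o,v)=\E\sum_vF(v,o)$ holds for invariant $F\ge0$. Hence $\Ah$ acts, by moving the root, as a self-adjoint contraction on the space $\cH$ of square-integrable functions of the rooted labelled tree. The measure $\sigma_y$ is the spectral measure of $\psi\in\cH$. On the other hand, $\int f\,d\sigma_0=\E[\omega_of(\Ah)_{oo}]$, with $\Ah$ acting on $\ell^2(T)$. The spectrum on $\ell^2(T)$ lies in $[-1/2,1]$, because
\[
\inner{\phi,(2\At+D)\phi}=3\phi_o^2+\sum_{v\ne o}(2\phi_v+\phi_{\bar v})^2
\]
for finitely supported real $\phi$.

Throughout, $z=\lambda-i\eta$ with $0<\eta\le1$. Let $G=(zD-\At)^{-1}=D^{-1/2}(z-\Ah)^{-1}D^{-1/2}$. For $v\neq o$, let $G^v$ be the inverse of the restriction of $zD-\At$ to $T_v$, and put $\xi_v=G^v_{vv}$. Then $\im\xi_v>0$. Schur complements give, with $S_v=\sum_c(z-\xi_c)$,
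\begin{equation}\label{eq:rec}
\frac1{\xi_v}=2z-1+S_v,\qquad \frac1{G_{oo}}=z-1+S_o,\qquad G_{ox}=G_{o\bar v}G^v_{vx}\quad(x\in T_v).
\end{equation}
We also have the Ward identity, and its analogue for $G^v$:
\begin{equation}\label{eq:ward}
\im G_{vv}=\eta\sum_xD_x|G_{vx}|^2.
\end{equation}

Write $\xi$ and $S$ for generic copies of $\xi_v$ and $S_v$, and put $V=3z-1+S=z+1/\xi$. The subtrees of the children of a vertex form a Poisson process. By the Mecke formula, the expectation of a sum over the descendants $r$ generations down is $\Delta^r$ times an expectation along one inserted path. The values of $\xi$ along this path, read upwards, satisfy
\[
x_j=\frac1{V_j-x_{j-1}},
\]
where $x_0$ is a copy of $\xi$ and the $V_j$ are independent copies of $V$. This is the projective action of
\[
g_r=g(V_r)\cdots g(V_1),\qquad g(V)=\begin{pmatrix}0&1\\-1&V\end{pmatrix}.
\]
Finally, put $\hat x=(x,1)$ and $\theta(x)=\im x/(1+|x|^2)$. Since $\im V_j\le0$,
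\begin{equation}\label{eq:height}
\theta(x_r)\ge\theta(x_0)\,\frac{\norm{\hat x_0}^2}{\norm{g_r\hat x_0}^2}.
\end{equation}

\section{Delocalization}\label{sec:deloc}

\begin{proposition}\label{prop:deloc}
Under Assumption~\ref{ass}, for every compact $J\subset(-1/2,1)$, the infimum of $\E\theta(\xi)$ over $\lambda\in J$ and $0<\eta\le1$ is positive.
\end{proposition}

We argue by contradiction. Suppose that $\E\theta(\xi)\to0$ along a sequence $z_m$. Then $\im z_m\to0$, by continuity off the real axis. Passing to a subsequence, we may assume that $z_m\to\lambda\in(-1/2,1)$. We may also assume that the law $\rho_m$ of $\xi$ converges, on the Riemann sphere, to a law $\rho$ on $\R\cup\{\infty\}$. The laws of $S$ and $V$ then converge as well. We keep this hypothesis until Proposition~\ref{prop:deloc} is proved.

\subsection{A smooth component of the limiting law}

We use the following consequence of a theorem of Li~\cite[Theorem 1.5]{Li22}. Suppose that the support of a compactly supported probability measure on $\mathrm{SL}_2(\R)$ generates a Zariski dense subgroup. Let $\pi$ be its stationary measure on $\R\cup\{\infty\}$, which is unique and has no atoms. Then there is $\delta>0$ such that $\int e^{itx}f(x)\,d\pi(x)=O(|t|^{-\delta})$ for each $f\in C_c^\infty(\R)$.

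\begin{lemma}\label{lem:smooth}
On every bounded interval, the limiting law of $V$ dominates a positive multiple of Lebesgue measure.
\end{lemma}

\begin{proof}
Let $\rho'$ be the image of $\rho|_\R$ under $x\mapsto\lambda-x$. Restrict to the event that the values of all children are bounded, pass to the limit, and let the bound grow. This gives
\begin{equation}\label{eq:dom}
\mathrm{Law}(S)\ge e^{-\Delta}\sum_{j\ge0}\frac{\Delta^j}{j!}(\rho')^{*j}.
\end{equation}

\emph{Step 1: the support.} Suppose $\lambda\ne1/2$. A leaf has limiting value $\ell=1/(2\lambda-1)$, and
\[
\lambda-\ell=\frac{(2\lambda+1)(\lambda-1)}{2\lambda-1}\ne0.
\]
A vertex whose children are $j$ leaves has value $1/(2\lambda-1+j(\lambda-\ell))$, which tends to $0$ as $j\to\infty$. If $\lambda=1/2$, a vertex whose only child is a leaf has value $0$. In both cases $0\in\operatorname{supp}\rho$, and $\rho'$ has an atom away from $0$. By~\eqref{eq:dom}, $V$ has at least two finite atoms.

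Moreover, $\rho'$ charges both open half-lines. If $\lambda\le0$, then $\ell<\lambda$, while the value above is positive for large $j$. If $\lambda>0$, then $0$ is a point of $\operatorname{supp}\rho$ below $\lambda$. In that case take the least $j\ge0$ with $2\lambda-1+j\lambda>0$. By~\eqref{eq:dom}, the support also contains $1/(2\lambda-1+j\lambda)\ge1/\lambda>\lambda$.

\emph{Step 2: a stationary component.} In the limit, $\Prob(V\ne\infty)\ge\max(\rho(\infty),e^{-\Delta\rho(\infty)})$. Since $\Delta>e$, this exceeds $1/\Delta$. Choose a continuous compactly supported $\chi:\mathbb C\to[0,1]$ that equals $1$ near two atoms of $V$ and satisfies $\Delta\E\chi(V)>1$ in the limit.

Fix a small $\eps>0$ and work at $z_m$. Let $\mathcal K_m$ be the convex, weakly compact set of probability measures $\pi$ with $\eps\pi\le\rho_m$. Given $\pi\in\mathcal K_m$, split the values of the children into independent Poisson processes of intensities $\Delta\eps\pi$ and $\Delta(\rho_m-\eps\pi)$. Define $V^\pi$ like $V$, using only the second process. Its law is within $\Delta\eps$ of that of $V$ in total variation, and is at most $e^{\Delta\eps}$ times that law. Restricting~\eqref{eq:rec} to the event that the first process has exactly one point gives
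\[
\rho_m(\cdot)\ge\Delta\eps e^{-\Delta\eps}\int\E\big[\chi(V^\pi);\ (V^\pi-x)^{-1}\in\cdot\,\big]\,d\pi(x).
\]
For small $\eps$ and large $m$, the right side has mass at least $\eps$. Normalizing it defines a continuous map of $\mathcal K_m$ into itself. By the Schauder--Tychonoff theorem, this map has a fixed point $\pi_m$.

Pass to a subsequential limit. We obtain a probability measure $\pi\le\rho/\eps$ that is stationary for $g(V')$, where $V'$ is real and bounded and has two distinct atoms $v,v'$. The matrices $g(v)^{-1}g(v')$ and $g(v)g(v')^{-1}$ are nontrivial upper and lower unipotents. They generate a Zariski dense subgroup, so Li's theorem applies to $\pi$.

\emph{Step 3: convolution.} It follows that $\rho'$ dominates a nonzero measure whose Fourier transform decays like a power. A convolution power of that measure has a continuous density. Hence some $(\rho')^{*j_0}$ dominates a multiple of Lebesgue measure on an open interval $I$ bounded away from $0$. By Step 1, there is $x\in\operatorname{supp}\rho'$ of the opposite sign to $I$. Every real number lies in $jI+j'x$ for some $j\ge1$ and $j'\ge0$. Near that number, $(\rho')^{*(jj_0+j')}$ dominates a multiple of Lebesgue measure. Now use~\eqref{eq:dom} and compactness.
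\end{proof}

\subsection{A bound on the transfer matrices}

For the limiting law, put $A_r=\Delta^r\,\E[\norm{g_r}^{-1};\ V_1,\dots,V_r\ne\infty]$.

\begin{lemma}\label{lem:crit}
The sequence $A_r$ is bounded.
\end{lemma}

\begin{proof}
We first show that, for the limiting law,
\begin{equation}\label{eq:steer}
\Prob(\norm{g_{r+4}u}<1,\ \text{all }V_j\ne\infty)\ge c\,\Delta^{-r}A_r
\quad\text{for every unit }u\in\R^2,
\end{equation}
with $c>0$ independent of $r$ and $u$.

Let $x_0$ be the direction of $u$. Restrict $V_1,V_2,V_3$ to $[-3,3]$, so that $\norm{g_3u}\le64$, and apply Lemma~\ref{lem:smooth} three times. First, $|x_1|\le1$ with probability at least $c$. Next, $x_2$ has density at least $c/t^2$ on $|t|\ge1/2$. Finally, $x_3$ has density at least $c/(1+t^2)$ on $\R$. So the law of the direction of $g_3u$ dominates a multiple of the uniform law.

Let $g'$ be the product of the next $r$ matrices, and put $g''=g(V_{r+4})g'$. Restrict $V_{r+4}$ to $[0,1]$ if $\norm{g'}\ge256$, and to $[2^{15},2^{15}+1]$ otherwise. Then $128\le\norm{g''}\le C\norm{g'}$. Since $\det g''=1$, the directions that $g''$ contracts by a factor greater than $64$ contain an arc of length $c/\norm{g''}$. This proves~\eqref{eq:steer}.

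Suppose now that $A_r$ is unbounded. The event in~\eqref{eq:steer} is open. By weak convergence and compactness, there are $r$ and $\delta>0$ such that, at $z_m$ for all large $m$,
\[
\Delta^r\,\Prob(\norm{g_r\hat x}<\norm{\hat x})\ge2\qquad\text{whenever }0<\theta(x)\le\delta.
\]
Fix $\eps>0$, and choose $t_m>0$ with $\Prob(\theta(\xi)>t_m)\le\eps\le\Prob(\theta(\xi)\ge t_m)$. Breaking ties independently, mark vertices so that each is marked with probability $\eps$ and marked vertices have $\theta(\xi_v)\ge t_m$.

Let $N$ count the marked descendants $v$, exactly $r$ generations below a given vertex, for which the product along the path satisfies $\norm{g_r\hat\xi_v}<\norm{\hat\xi_v}$. The Mecke formula gives $\E N\ge2\eps-o(1)$. The subtrees in one generation are independent, so $\E N(N-1)\le C_r\eps^2$. If $N\ge1$, then the given vertex has $\theta(\xi)>t_m$, by~\eqref{eq:height}. Therefore
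\[
\eps\ge\Prob(N\ge1)\ge2\eps-C_r\eps^2-o(1),
\]
which is false for small $\eps$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:deloc}}

In this subsection $c$ and $C$ are absolute constants, and $o(1)$ refers to $\Delta\to\infty$. We write $\eps_\Delta$ for any quantity that is $O(\Delta^{-j})$ for every $j$. All these estimates are uniform in $\lambda$.

Since $A_r\ge A_1^r$, Lemma~\ref{lem:crit} gives $A_1\le1$. Also $\norm{g(V)}\le1+|V|$. Put $\kappa=1-\lambda$. For large $m$, the point $z=z_m$ satisfies $|z-\lambda|\le\min(\kappa/2,1/\Delta)$ and
\begin{equation}\label{eq:apriori}
\Delta\,\E\frac1{1+|V|}\le1+\frac1\Delta,\qquad \E\min(|\xi|,1)\le\frac4\Delta.
\end{equation}
The second bound follows from the first because $V=z+1/\xi$. We work at such a $z$ until the last step.

Call a vertex \emph{large} if $|\xi|\ge\sqrt\Delta$. Let $p$ be the probability of being large, and $p_0$ the probability of being large and having no large child.

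\begin{lemma}\label{lem:large}
We have $|\lambda|\ge c$ and $p\le\Delta^{10}p_0$.
\end{lemma}

\begin{proof}
By~\eqref{eq:apriori}, with probability at least $e^{-4}$ no child has $|\xi_c|\ge1$. Independently of this, with probability at least $1/2$, the children with $|\xi_c|<1$ number $\Delta+O(\Delta^{2/3})$ and satisfy $\sum|\xi_c|\le16$. On these events $|1/\xi|\le2\Delta|\lambda|+C$. Comparing with~\eqref{eq:apriori} gives $|\lambda|\ge c$.

Next we prove that, for all $x\in\mathbb C$ and $\delta>0$,
\begin{equation}\label{eq:ball}
\Prob(|V-x|\le\delta)\le C\Delta^3(\delta+\Delta^{-14}).
\end{equation}
We use Weyl differencing. Let $\Delta^3\le t\le\Delta^{14}$, and let $\gamma$ be a small absolute constant. Choose $j$ with $\Delta^j\le t/\gamma<\Delta^{j+1}$, and define $B$ by $B^j=\gamma\Delta^{j+1}/t$. Then $3\le j\le14$ and $1\le B\le\Delta^{1/3}$.

The children with $|\xi_c|\le8/\Delta$ have intensity at least $\Delta/2$. By thinning, extract from them $j$ independent groups of sizes $N_l\sim\mathrm{Poi}(B^2)$. Let $Y_l$ be the sum of $z-\xi_c$ over group $l$, and write $1/\xi=Y_0+Y_1+\dots+Y_j$. Take independent copies $(N_l',Y_l')$ for $l\ge1$. With probability at least $c$, we have $Y_0=\lambda\Delta(1+o(1))$, as in the first paragraph, and
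\[
N_l,N_l'\le CB^2,\qquad B\le N_l-N_l'\le3B\qquad(1\le l\le j).
\]
On this event $Y_l-Y_l'=\lambda(N_l-N_l')(1+o(1))$.

Choosing $Y_l$ or $Y_l'$ for each $l$ produces $2^j$ copies of $\xi$. Their alternating sum is a mixed difference of $x\mapsto1/x$, and so equals
\[
\pm j!\,(\lambda\Delta)^{-j-1}\prod_l(Y_l-Y_l')\,(1+o(1)).
\]
Its real part, multiplied by $t$, has modulus in $[\gamma/2,C\gamma]\subset(0,1]$. Hence for at least one copy, $t\re(z-\xi)$ is at distance at least $\gamma2^{-j-1}$ from $2\pi\mathbb Z$. It follows that $1-\E\cos(t\re(z-\xi))\ge c$. As $S$ is compound Poisson, $|\E e^{it\re S}|\le e^{-c\Delta}$. Esseen's inequality~\cite{E66} bounds the probability of an interval of length $2\delta$ by $C\delta\int_{|t|\le1/\delta}|\E e^{it\re S}|\,dt$. This proves~\eqref{eq:ball}.

Starting at a large vertex, follow large children for up to ten steps. The Mecke formula gives
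\[
p\le10\Delta^9p_0+\Delta^{10}p\,\sup_{x_0}\Prob(|x_1|,\dots,|x_{10}|\ge\sqrt\Delta).
\]
Fix $V_2,\dots,V_{10}$. Consider two sequences $(x_l),(x_l')$ of large values that satisfy $x_{l-1}=V_l-1/x_l$ for $2\le l\le10$. Since $|x_{l-1}|\ge\max(\sqrt\Delta,|V_l|-1)$,
\[
\Big|\frac1{x_{l-1}}-\frac1{x'_{l-1}}\Big|\le\frac{3}{\sqrt\Delta\,(1+|V_l|)}\Big|\frac1{x_l}-\frac1{x_l'}\Big|.
\]
So $V_1=x_0+1/x_1$ must lie in a disc determined by $x_0,V_2,\dots,V_{10}$. By~\eqref{eq:apriori}, its expected radius is at most $C\Delta^{-27/2}$. By~\eqref{eq:ball}, the supremum above is at most $C\Delta^{-21/2}$. The bound on $p$ follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:deloc}]
\emph{Step 1: $\lambda$ is close to $1$.} Let $k$ be the number of children, and let $\sum'$ denote a sum over the children that are not large. By~\eqref{eq:apriori}, $\E\exp(\Delta^{-1/2}\sum'|\xi_c|)\le e^8$. So, outside an event of probability $\eps_\Delta$, we have $\sum'|\xi_c|\le\Delta^{3/4}$ and $|k-\Delta|\le\Delta^{3/4}$. If in addition no child is large, then $S=\lambda\Delta+O(\Delta^{3/4})$.

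Thus $p_0\le\eps_\Delta$, and Lemma~\ref{lem:large} gives $p\le\eps_\Delta$. It follows that $\Delta\E(1+|V|)^{-1}\ge(1-o(1))/|\lambda|$. Since $\lambda>-1/2$, \eqref{eq:apriori} forces $\kappa=o(1)$.

\emph{Step 2: the recursion at $z=1$.} Let $R_v$ be the effective conductance from $v$ to infinity in $T_v$. Put $\xi_v^*=1/(1+R_v)$ and $U_v=1-\xi_v^*$. Then $R_v=\sum_cU_c$, so $\xi^*$ solves~\eqref{eq:rec} at $z=1$. We claim that
\begin{equation}\label{eq:cond}
\Prob(U\ge1/2)\ge3/4,\qquad\E[U^{-1};\,U>0]\le6.
\end{equation}
Indeed, $U$ is the decreasing limit of the iterates of its recursion, started from $1$. The first bound persists under iteration, since two children with $U_c\ge1/2$ give $U\ge1/2$. For the second, $1/U\le3$ if there is one such child, and otherwise $1/U\le1+\sum_{c:U_c>0}1/U_c$ on $\{U>0\}$. So a bound $x$ is followed by the bound $3+\Delta e^{-3\Delta/4}x$, and Fatou's lemma finishes the claim. In particular, $\Prob(R<\Delta/4)\le\eps_\Delta$ and $\E\xi^*\le C/\Delta$.

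\emph{Step 3: comparison of $\xi$ with $\xi^*$.} Define
\[
\zeta=\E[|\xi-\xi^*|;\ \text{not large}],\qquad Z=2\kappa(k+3)+\sum\nolimits'|\xi_c-\xi_c^*|,
\]
and let $\cB$ be the event that $R<\Delta/4$, or $k>2\Delta$, or $Z>\Delta/10$. By Steps 1 and 2, $\cB$ has probability at most $\eps_\Delta$. The same is true after inserting one more child that is not large. The Mecke formula therefore gives
\[
\E Z\le C\Delta(\kappa+\zeta),\qquad \E[Z;\cB]\le\eps_\Delta(\kappa+\zeta).
\]

Suppose that no child is large. Then $|1/\xi-1/\xi^*|\le Z$. Off $\cB$, the vertex is not large and $|\xi-\xi^*|\le CZ/\Delta^2$. On $\cB$, either it is not large and $|\xi-\xi^*|\le\sqrt\Delta\,Z$, or it is large and $Z\ge1/2$. The last case and Lemma~\ref{lem:large} give $p\le\eps_\Delta(\kappa+\zeta)$. Vertices with a large child contribute at most $2\Delta^{3/2}p$ to $\zeta$. Altogether $\zeta\le C(\kappa+\zeta)/\Delta$, so
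\begin{equation}\label{eq:close}
\zeta\le C\kappa/\Delta,\qquad p\le\eps_\Delta\kappa,\qquad\E[Z;\cB]\le\eps_\Delta\kappa.
\end{equation}

\emph{Step 4: the gain in one generation.} For $x\in(0,1]$ and $t\ge0$, put
\[
\Psi(x)=\E\frac R{R+x},\qquad \Phi_x(t)=\E\frac U{U+t+x}.
\]
The Mecke formula gives $\Delta\E\Phi_x(R)=\Psi(x)$. The function $\Phi_x$ is convex and decreasing, with values in $[0,1]$. By~\eqref{eq:cond}, $|\Phi_x'|\le6$ everywhere, and $c\Delta^{-2}\le|\Phi_x'|\le C\Delta^{-2}$ on $[\Delta/4,2\Delta]$. Now
\[
V-2=R-(1-z)(k+3)-\sum_c(\xi_c-\xi_c^*),
\]
and by convexity $\Phi_x(|V-2|)-\Phi_x(R)\ge|\Phi_x'(R)|\,(R-|V-2|)$.

If no child is large, then $R-|V-2|\ge-Z$. If in addition $\cB$ fails, then $\Delta/4\le R\le k\le2\Delta$ and
\[
R-|V-2|\ge\kappa\Delta/8-\sum\nolimits'|\xi_c-\xi_c^*|.
\]
Using~\eqref{eq:close}, we obtain
\[
\E\Phi_x(|V-2|)-\E\Phi_x(R)\ge\frac{c\kappa}\Delta-\frac{C\zeta}\Delta-6\E[Z;\cB]-\Delta p\ge\frac{c'\kappa}\Delta.
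\]
Since $\Psi\le1$, this gives
\begin{equation}\label{eq:gain}
\Delta\,\E\Phi_x(|V-2|)\ge(1+c'\kappa)\Psi(x)\qquad(0<x\le1).
\end{equation}
This inequality passes to the limiting law of $V$, with $\Phi_x(\infty)=0$.

\emph{Step 5: iteration.} We now use the limiting law. Put $q_0=1$, $t_j=|V_j-2|+q_{j-1}$ and $q_j=t_j/(1+t_j)$. Since $U=R/(1+R)$, we have $\Phi_{q_{j-1}}(|V_j-2|)=\Psi(q_j)/(1+t_j)$. Iterating~\eqref{eq:gain} gives
\[
\Delta^r\,\E\prod_{j\le r}(1+t_j)^{-1}\ge(1+c'\kappa)^r\,\Psi(1).
\]
The matrix $g_r$ propagates the recursion $\phi_j=V_j\phi_{j-1}-\phi_{j-2}$. In terms of $\phi_j'=\phi_j-\phi_{j-1}$, this reads
\[
\phi_j'=\phi_{j-1}'+(V_j-2)\phi_{j-1},\qquad\phi_j=\phi_{j-1}+\phi_j'.
\]
Replacing $V_j-2$ by its modulus gives a majorant. Started from $\phi_0=\phi_0'=1$, the majorant has $\phi_r'\le\phi_r=\prod_{j\le r}(1+t_j)$. Hence $\norm{g_r}\le C\prod_{j\le r}(1+t_j)$, and $A_r\to\infty$. This contradicts Lemma~\ref{lem:crit}.
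\end{proof}

\subsection{Good vertices}

We now convert Proposition~\ref{prop:deloc} into moment bounds on an event that does not depend on $z$. From here on, constants may depend on $\Delta$, $\Gamma$ and $J$, except that $c$ is absolute in $e^{-c\Delta}$.

Call every vertex $0$-good. Call a vertex $(j+1)$-good if it has at most $2\Delta$ children, and if it and each of its children have at least six $j$-good children. A vertex is \emph{good} if it is $j$-good for every $j$. These events decrease in $j$, so goodness obeys the same recursive rule. By induction and Poisson tail bounds, a vertex is good with probability at least $1-e^{-c\Delta}$.

Let $\cC$ be the set of vertices that have no good strict ancestor.

\begin{lemma}\label{lem:good}
The set $\cC$ is almost surely finite. For every $j$ and every compact $J\subset(-1/2,1)$, the expectation $\E[(\im\xi_v)^{-j};\ v\text{ is good}]$ is bounded over $\lambda\in J$ and $0<\eta\le1$.
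\end{lemma}

\begin{proof}
Consider an inserted path. With probability $1-e^{-c\Delta}$, the side branches at a vertex and at its child on the path suffice to make that vertex good. These events are independent for disjoint pairs. So the expected number of paths of $r$ vertices from the root, none of them good, is at most $\Delta^re^{-c\Delta\lfloor r/2\rfloor}$. This tends to $0$, and $\cC$ is finite.

Consider any weak limit of laws of $\xi$ with $\lambda\in J$. Let $q$ be its mass on the open upper half-plane, and $q_\infty$ its mass at $\infty$. Proposition~\ref{prop:deloc} gives $q>0$. Using a slowly growing cutoff and a subsequence, write the limit of $S$ as the Poisson sum over the finite values plus an independent remainder. The remainder lies in the closed lower half-plane or equals $\infty$. If $x$ is the probability that it is finite, then
\[
x\ge e^{-\Delta q_\infty},\qquad q\ge x(1-e^{-\Delta q}),\qquad q_\infty\le xe^{-\Delta q}.
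\]
The last two inequalities give $\Delta q_\infty\le\Delta q/(e^{\Delta q}-1)\le1$, so $x\ge1/e$. Since $t/(1-e^{-t})\le t+1$, we get $\Delta q\ge\Delta/e-1$. Substituting back yields $q\ge1-e^{-c\Delta}$.

Put $\tau(t)=\Prob(v\text{ is good},\ \im\xi_v<t)$. By compactness, there is a small $t_0>0$ with $\tau(t_0)\le2e^{-c\Delta}$ for all $z$ under consideration. Let $t\le t_0$. Suppose that $v$ is good, and that neither $v$ nor any child of $v$ has six good children with $\im\xi<t$. Then every child of $v$ has $|\xi_c|\le1/t$, and some child has $\im\xi_c\ge t$. Hence $\im\xi_v\ge t|\xi_v|^2\ge t^3/(C\Delta)^2\ge t^4$. It follows that
\[
\tau(t^4)\le(1+\Delta)(\Delta\tau(t))^6\le\tau(t)^5.
\]
So $\tau(t_0^{4^l})\le2^{-5^l}$ for all $l$, which bounds every negative moment.
\end{proof}

\section{The spectral measure of the labels}\label{sec:labels}

\subsection{Decomposition of the convolved labels}

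Put $\alpha_v=\sqrt{\omega_vD_v}\le D_v$ and $u=D^{-1/2}(z-\Ah)^{-1}\psi\in\cH$. Define
\[
\bar u=\E[y_ou_o\mid T],\qquad m(z)=\int\frac{d\sigma_y(x)}{z-x}=\E[\alpha_o\bar u],\qquad M=\im m=\eta\,\E[D_o|u_o|^2].
\]
For $|z|>1$, the series
\begin{equation}\label{eq:w}
u_o=\sum_xG_{ox}\alpha_xy_x,\qquad w_v:=\sum_{x\in T_v}G^v_{vx}\,\alpha_x\Gamma^{\mathrm{dist}(v,x)}
\end{equation}
converge absolutely, because $G=(z-P)^{-1}D^{-1}$ and $P$ is stochastic.

\begin{lemma}\label{lem:energy}
Almost surely, $w_v$ extends analytically to the lower half-plane, as a function of $T_v$ alone. Moreover,
\begin{equation}\label{eq:energy}
M=\eta\,\E[D_o|\bar u|^2]+(1-\Gamma^2)\,\E\sum_{c:\,\bar c=o}|w_c|^2\ \eta\sum_{x\notin T_c}D_x|G_{ox}|^2.
\end{equation}
Consequently, for $|\lambda|\le2$,
\begin{equation}\label{eq:golden}
\E\theta(\xi)\cdot\E\frac{|w|^2}{1+|\xi|^2}\le CM.
\end{equation}
\end{lemma}

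\begin{proof}
Put $e_v=y_v-\Gamma y_{\bar v}$. Given $T$, the variables $y_o$ and $(e_v)_{v\ne o}$ form an orthogonal basis of the closed linear span of the labels. Each $e_v$ has variance $1-\Gamma^2$. Also, $\E[y_xe_v\mid T]$ equals $(1-\Gamma^2)\Gamma^{\mathrm{dist}(v,x)}$ for $x\in T_v$, and vanishes otherwise. By~\eqref{eq:rec} and~\eqref{eq:w}, for $|z|>1$,
\[
\E[u_oe_v\mid T]=(1-\Gamma^2)\,G_{o\bar v}\,w_v.
\]
The left side is an $L^2$-valued analytic function on the lower half-plane, so it has an almost surely analytic version. Since $G_{o\bar v}$ does not vanish there, this identity continues $w_v$. The continuation is determined by its values on $|z|>1$, and hence by $T_v$.

The resolvent is a norm limit of polynomials in $\Ah$. So, given $T$, the variable $u_o$ lies in the closed span of the labels. Parseval's identity gives
\[
\E[|u_o|^2\mid T]=|\bar u|^2+(1-\Gamma^2)\sum_{v\ne o}|G_{o\bar v}|^2|w_v|^2.
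\]
Multiply by $\eta D_o$, take expectations, and exchange $o$ with $\bar v$ by mass transport. This gives~\eqref{eq:energy}.

Now keep only the event that the root has exactly two children, called $1$ and $2$, and only the terms with $c=1$ and $x\in T_2$. By~\eqref{eq:rec} and~\eqref{eq:ward},
\[
M\ge c\,\E\frac{|w_1|^2\,\im\xi_2}{|3z-1-\xi_1-\xi_2|^2}.
\]
The denominator is at most $C(1+|\xi_1|^2)(1+|\xi_2|^2)$. Independence gives~\eqref{eq:golden}.
\end{proof}

Finite algebraic identities that follow from~\eqref{eq:w} extend by analyticity. In particular,
\begin{equation}\label{eq:wrec}
w_v=\xi_v\Big(\alpha_v+\Gamma\sum_cw_c\Big),\qquad \bar u=G_{oo}\Big(\alpha_o+\Gamma\sum_cw_c\Big).
\end{equation}

\subsection{The lower edge}

\begin{lemma}\label{lem:edge}
We have $\sigma_y([-1,-1/2])=0$.
\end{lemma}

\begin{proof}
Let $-2\le\lambda\le-1/2$. Constants are absolute until the last paragraph. Let $N$ count the children with $|\xi_c|\le1/4$. If all children have $|\xi_c|\le1/2$, then $\re(-1/\xi)\ge2+N/4$. The value $\xi$ is the limit of its finite-depth truncations, started from $0$. By induction, therefore, $|\xi|\le4/(8+N)$ and $\Prob(|\xi|\le1/4)\ge1/2$. Likewise $|G_{oo}|\le1$.

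Thus $N$ is Poisson with mean at least $\Delta/2$, and $\norm{\xi}_2\le C/\Delta$. It follows that $\norm{V-z\Delta}_2\le C\sqrt\Delta$. By Cauchy--Schwarz,
\[
\sup_{|x|\le1/2}\E\Big|\frac1{V-x}-\frac1{z\Delta}\Big|\le C\Delta^{-3/2}.
\]
By~\eqref{eq:golden}, $\norm w_2$ is finite. Using~\eqref{eq:wrec}, write $w=\frac{\Gamma}{z\Delta}\sum_cw_c+\varrho$. The Mecke formula gives
\[
\norm\varrho_1\le C+C\Delta^{-1/2}\norm w_2,\qquad \norm w_2\le C+C\Delta^{-1/2}\norm w_2+C\norm w_1.
\]
The Poisson sum has mean $\Delta\E w$ and variance $\Delta\norm w_2^2$. Hence
\[
(1-\Gamma/z)\,\E w=\E\varrho,\qquad\norm w_1\le\norm\varrho_1+2|\E w|+2\Delta^{-1/2}\norm w_2.
\]
Since $\re(\Gamma/z)\le0$, we have $|\E w|\le\norm\varrho_1$. For large $\Delta$, these inequalities imply $\norm w_2\le C$.

By~\eqref{eq:wrec}, $m$ is bounded in this region, so $\sigma_y$ has no atom at $-1/2$. For $\lambda<-1/2$, the spectrum on $\ell^2(T)$ gives $\sum_xD_x|G_{ox}|^2\le|\lambda+1/2|^{-2}$. Then~\eqref{eq:energy} shows that $M=O(\eta)$, locally uniformly in $\lambda$. Stieltjes inversion finishes the proof.
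\end{proof}

\subsection{Proof of part 1 of Theorem \ref{thm:spec}}

Partition the probability space into countably many events $\cA$. Each one fixes the isomorphism type of the finite rooted tree $\cC$, the degrees of its vertices, and which of them are good. Define signed measures by
\[
\int f\,d\sigma_\cA=\inner{\one_\cA\psi,f(\Ah)\psi}_\cH.
\]
Then $\sigma_y(B)=\sum_\cA\sigma_\cA(B)$ for every Borel set $B$. Let $\Pi_\lambda$ be the projection of $\ell^2(T)$ onto $\ker(\Ah-\lambda)$.

\begin{lemma}\label{lem:interior}
On $(-1/2,1)$, each $\sigma_\cA$ is the sum of an absolutely continuous measure and finitely many atoms. For every $\lambda\in(-1/2,1]$, the vector $\Pi_\lambda\delta_o$ almost surely has finite support, and
\begin{equation}\label{eq:atom}
\sigma_\cA(\{\lambda\})=\E\big[\one_\cA\,\psi_o\inner{\Pi_\lambda\delta_o,\psi}\big].
\end{equation}
\end{lemma}

\begin{proof}
Work on $\cA$, with $\lambda$ in a compact set $J\subset(-1/2,1)$. Constants may now depend on $\cA$. Let $\partial\cC$ be the set of children of the good vertices of $\cC$. Splitting~\eqref{eq:w} at $\partial\cC$ and continuing analytically gives
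\begin{equation}\label{eq:split}
\bar u=\sum_{v\in\cC}\Gamma^{|v|}\alpha_vG_{ov}+\sum_{c\in\partial\cC}\Gamma^{|c|}G_{o\bar c}\,w_c.
\end{equation}
The Stieltjes transform of $\sigma_\cA$ is $m_\cA=\E[\one_\cA\alpha_o\bar u]$.

Let $\Lambda$ be the maximum of $1$ and the numbers $1/\sum_{c:\bar c=v}\im\xi_c$, where $v$ ranges over $\partial\cC$ and the good vertices of $\cC$. Each such $v$ has a good child and has bounded depth. By Lemma~\ref{lem:good}, all moments of $\one_\cA\Lambda$ are bounded uniformly in $z$. Also $|\xi_c|\le\Lambda$ on $\partial\cC$. By Proposition~\ref{prop:deloc} and~\eqref{eq:golden},
\begin{equation}\label{eq:boundary}
\E\Big[\one_\cA\,\Lambda^{-2}\sum_{c\in\partial\cC}|w_c|^2\Big]\le CM.
\end{equation}

\emph{The continuous part.} Let $\cC^\circ$ be the set of vertices of $\cC$ that are not good. Let $I\subset J$ be a compact interval that contains no eigenvalue of the restriction of $\Ah$ to $\cC^\circ$. These finitely many eigenvalues are determined by $\cA$.

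The restriction of $G$ to $\cC$ is the inverse of a matrix $B$. This matrix is the restriction of $zD-\At$, with $\sum_c\xi_c$ subtracted from the diagonal at each good vertex. Split a vector as $\phi=(\phi^\circ,\phi')$, with $\phi^\circ$ on $\cC^\circ$. For $\lambda\in I$,
\[
\norm{\phi'}^2\le\Lambda\,|\im\inner{\phi,B\phi}|\le\Lambda\norm\phi\norm{B\phi},\qquad
\norm{\phi^\circ}\le C(\norm{B\phi}+\norm{\phi'}).
\]
Hence $\norm{B^{-1}}\le C\Lambda$. Now~\eqref{eq:split}, \eqref{eq:boundary} and Cauchy--Schwarz give
\[
|m_\cA(z)|^2\le C(1+M).
\]
Since $\int_\R M\,d\lambda=\pi$, the integral $\int_I|m_\cA(\lambda-i\eta)|^2d\lambda$ is bounded as $\eta\to0$. As in~\cite{Kl98}, weak compactness in $L^2$ shows that $\sigma_\cA$ has a density on the interior of $I$.

\emph{The atoms.} Fix $\lambda\in J$, and let $v\in\cC$ be good. Then $|G_{vv}|\le\Lambda$, so $\Pi_\lambda\delta_v=0$ almost surely. By~\eqref{eq:ward}, $\eta|G_{ov}|^2\le\Lambda$. Let $\varsigma_o$ be the spectral measure of $\delta_o$ in $\ell^2(T)$. Split the spectral integral for $G_{ov}$ at distance $\delta$ from $\lambda$, and apply Cauchy--Schwarz to the inner part. This gives
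\[
\sqrt\eta\,|G_{ov}|\le\frac{\sqrt\eta}\delta+C\sqrt{\Lambda\,\varsigma_o(\{x:0<|x-\lambda|<\delta\})}.
\]
So $\sqrt\eta\,G_{ov}\to0$ in probability as $\eta\to0$, and then in every $L^j$.

For $x$ below a child $c$ of $v$, we have $|G_{ox}|\le|G_{ov}|\sqrt{\Lambda/\eta}$ by~\eqref{eq:rec} and~\eqref{eq:ward}. Thus $\eta G_{ox}\to0$, and $\Pi_\lambda\delta_o$ is supported in $\cC$. Since $\eta M\le1$, \eqref{eq:boundary} shows that the second sum in~\eqref{eq:split} contributes $o(1/\eta)$ to $m_\cA$. Multiplying the first sum by $z-\lambda$ and using bounded convergence gives~\eqref{eq:atom}.

It remains to consider $\lambda=1$. The event $\cA$ determines whether $T$ is finite, and in that case the claims are immediate. If $T$ is infinite, then $\Pi_1=0$. The walk $P$ leaves every finite set in probability, so
\[
0\le\E[\psi_o(\Ah^k\psi)_o\mid T]\le\alpha_o\sum_v(P^k)_{ov}\Gamma^{|v|}\longrightarrow0.
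\]
With Lemma~\ref{lem:edge}, this gives $\sigma_\cA(\{1\})=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spec}, part 1]
Restricting to roots with one child gives
\[
\im\int\frac{d\sigma_0(x)}{z-x}=\E[\omega_oD_o\im G_{oo}]\ge c\,\E\frac{\im\xi}{|2z-1-\xi|^2}\ge c\,\E\theta(\xi).
\]
By Proposition~\ref{prop:deloc}, $\sigma_0$ dominates a multiple of Lebesgue measure on each compact subset of $(-1/2,1)$.

Let $B\subset(-1/2,1)$ satisfy $\sigma_0(B)=0$. Then $B$ is Lebesgue null, and for each $\lambda\in B$ we have $\Pi_\lambda\delta_o=0$ almost surely. Lemma~\ref{lem:interior} gives $\sigma_\cA(B)=0$ for every $\cA$, so $\sigma_y(B)=0$. Lemma~\ref{lem:edge} covers $[-1,-1/2]$. Finally, $\sigma_0(\{1\})>0$ because the root may be isolated.
\end{proof}

\subsection{Proof of part 2 of Theorem \ref{thm:spec}}

\begin{proof}
Let $\lambda$ be an atom of $\sigma_y$. We show that $\sigma_y^n(\{\lambda\})\to\sigma_y(\{\lambda\})$, and that $\lambda$ has linear multiplicity.

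In any graph, let $q_v^r$ be the projection of $\delta_v$ onto the $\lambda$-eigenvectors of $\Ah$ supported within distance $r$ of $v$. Let $\cH_\lambda\subset\cH$ be the closed span of the functions $\phi=\sum_vF(v)q_v^r$, where $r\ge0$ and $F$ is bounded and local. Let $\phi^*$ be the projection of $\psi$ onto $\cH_\lambda$.

By mass transport, $\E[F(o)\inner{q_o^r,\psi-\phi^*}]=0$ for all such $F$. So $\inner{q_o^r,\psi-\phi^*}=0$ almost surely. By Lemma~\ref{lem:interior}, $q_o^r=\Pi_\lambda\delta_o$ for all large $r$. The identity $\inner{\Pi_\lambda\delta_o,\phi}=\phi_o$ holds for the spanning functions. It involves only finitely many vertices, so it passes to $\phi^*$. Therefore $\inner{\Pi_\lambda\delta_o,\psi}=\phi_o^*$. Summing~\eqref{eq:atom} over $\cA$ gives $\sigma_y(\{\lambda\})=\norm{\phi^*}_\cH^2$.

A finite combination $\phi$ of spanning functions is an exact $\lambda$-eigenvector on the finite graph as well. By local convergence,
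\[
\sigma_y^n(\{\lambda\})\ge2\inner{\psi,\phi}_\cH-\norm\phi_\cH^2-o(1)
\]
in probability. Letting $\phi\to\phi^*$ gives the lower bound $\sigma_y(\{\lambda\})$, and weak convergence gives the matching upper bound. The multiplicity of $\lambda$ is at least $\sum_v\norm{q_v^r}^2=n(\E\norm{q_o^r}^2+o(1))$. This expectation is positive for large $r$, since $\phi^*\neq0$.

Given $\eps>0$, remove from $\sigma_y^n$ and $\sigma_y$ their masses at the finitely many atoms of $\sigma_y$ of size at least $\eps$. With high probability these points have multiplicity greater than $m_n$. The remaining measures converge weakly to a measure whose atoms are all smaller than $\eps$. So their largest atom is at most $\eps+o(1)$.
\end{proof}

\section{Linear and ReLU networks}\label{sec:nets}

Subtract $(\bm\mu+\bm\nu)/2$ from the features, and drop the last column if $\beta=0$. After an invertible linear change of coordinates, the columns of the input are
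\begin{equation}\label{eq:white}
\sqrt s\,y+\mathbf g_1,\quad\mathbf g_2,\quad\mathbf g_3,\ \dots
\end{equation}
Given the graph and the labels, the entries of the $\mathbf g_j$ are centered and uncorrelated, with unit variance.

\subsection{Proof of part 1 of Theorem \ref{thm:main}}

\begin{proof}
The space $\Lin_K$ is spanned by the vectors $Q^k\one$ and the images under $Q^k$ of the columns~\eqref{eq:white}, for $k\le K$. Their $\omega$-weighted inner products, with each other and with $y$, converge in probability. In the limit, the blocks that come from different columns or from $\one$ are orthogonal. Only the block from the first column correlates with $y$.

Since $\omega^{1/2}Q=\Ah\,\omega^{1/2}$, the vector $F=f(Q)(\sqrt s\,y+\mathbf g_1)$ satisfies
\[
L(F)\to1-2\sqrt s\int f\,d\sigma_y+s\int f^2d\sigma_y+\int f^2d\sigma_0.
\]
Here we used mass transport for the noise term.

The minimum over $\Lin_K$ converges to the minimum of this expression over $\deg f\le K$. Indeed, the limiting Gram matrices of the blocks from~\eqref{eq:white} are invertible, because $\sigma_0$ has infinite support. A combination of the $Q^k\one$ whose limiting norm is zero vanishes at every node whose $(K+1)$-neighborhood is a tree. For the lower bound on the loss we may delete the other $o(n)$ nodes and discard such combinations.

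By Theorem~\ref{thm:spec}, $d\sigma_y=h\,d\sigma_0$. Polynomials are dense in $L^2((1+sh)\sigma_0)$. So, as $K\to\infty$, the minimum tends to the value at $f=\sqrt s\,h/(1+sh)$, which is
\[
1-\int\frac{sh^2}{1+sh}\,d\sigma_0=\int\frac{d\sigma_y}{1+sh}.
\]
Since $h$ is finite $\sigma_y$-almost everywhere, this tends to $1$ as $s\to0$.
\end{proof}

\subsection{Proof of part 2 of Theorem \ref{thm:main}}

\begin{proof}
Let $t_r$ be the posterior mean of $y_o$ given the tree and the inputs up to depth $r$, and let $t_\infty=\lim t_r$. Let $t_r'$ be the posterior mean when the labels at depth $r$ are also given. For $s>0$, the input at a vertex is a nontrivial binary symmetric observation of its label. Yu and Polyanskiy~\cite[Theorem 1]{YP24} prove that the distributional belief propagation recursion then has the same limit from every nontrivial symmetric initial law. So $t_r$ and $t_r'$ have the same limiting law, and $\E(t_r'-t_r)^2\to0$.

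In the finite graph, the labels on the boundary of a fixed neighborhood asymptotically screen off everything outside it~\cite{MNS15}. The Bayes loss is therefore squeezed between the losses of $t_r'$ and $t_r$. This gives $\OPT_{\rm Bayes}=\E[\omega_o(y_o-t_\infty)^2]$.

For the numerical bound we use the classical census statistic~\cite{EKPS00}. Let $Y_r$ be the sum of the first column of~\eqref{eq:white} over depth $r$. Then
\[
\E[y_oY_r]=\sqrt s\,(\Delta\Gamma)^r,\qquad\E Y_r^2=\Delta^r+s(\Delta\Gamma)^{2r}\sum_{j=0}^r(\Delta\Gamma^2)^{-j}.
\]
If $\Delta\Gamma^2>1$, the unweighted loss of the best multiple of $Y_r$ tends to $1/(\Delta\Gamma^2)$. Otherwise the bound is trivial. By the Mecke formula, weighting by $D_o/(1+\Delta)$ amounts to giving the root an extra child with probability $\Delta/(1+\Delta)$. This cannot increase the Bayes loss.

It remains to approximate $t_r$ by ReLU networks. Call a function of the rooted tree and its inputs \emph{computable} if it is a limit in probability of outputs of such networks. Computable functions are closed under limits in probability and under $Q$. By universal approximation and Lusin's theorem, any Borel function of finitely many of them is computable.

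Let $x$ be the first coordinate of the features, whose values at distinct vertices are almost surely distinct. For a finite partition $(I_j)$ of $\R$, the function
\[
\sum_j\one\{x_o\in I_j\}\,\big(Q\one\{x\in I_j\}\big)_o
\]
is computable. It tends to $Q_{oo}=1/D_o$ as the partition is refined. So degrees are computable, and the class is closed under summation over neighbors. By Stone--Weierstrass, it is also closed under $\phi\mapsto\sum_{v\sim o}F(\phi_o,\phi_v)$, for continuous $F$ and bounded vector-valued $\phi$.

Let $B_v^0\in[-\infty,\infty]$ be half the log-likelihood ratio of the input at $v$. Put $f(x)=\operatorname{artanh}(\Gamma\tanh x)$, which is bounded. Belief propagation, started from $m^0_{v\to u}=B_v^0$, reads
\[
B_v^{l+1}=B_v^0+\sum_{u\sim v}f(m^l_{u\to v}),\qquad m^{l+1}_{v\to u}=B_v^{l+1}-f(m^l_{u\to v}).
\]
Thus $f(m^l_{u\to v})$ is a continuous function of $(\tanh B_u^j,\tanh B_v^j)_{j\le l}$. By induction, $t_r=\tanh B_o^r$ is computable. Clipping the outputs to $[-1,1]$ turns convergence in probability into convergence of the loss. Letting $r\to\infty$ completes the proof.
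\end{proof}

\section{Conclusion and Future Work}

The two questions of~\cite{BFJ21} turn out to be linked. At large constant degree, the fluctuations of the graph spread the label signal over the same frequencies as the noise. Linear networks of every depth then lose all correlation with the labels as the input signal weakens, while ReLU networks remain optimal. Three problems are left open.
\begin{enumerate}
\item Our proof uses compactness and gives no rate. The effect comes from rare subgraphs, so we expect it to appear only at very small $s$ when $\Delta$ is large. We also do not treat depths that grow with $n$.
\item We bound the squared loss, the correlation, and the cross-entropy of logits with bounded mean square. It would be interesting to know whether the accuracy of $\operatorname{sign}(F)$ also tends to $1/2$, uniformly over linear networks.
\item The case $1<\Delta<\Delta_0$ probably needs a different argument, since absolutely continuous spectrum can be absent on supercritical random trees~\cite{BO26}.
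\end{enumerate}

\end{document}
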